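\documentclass{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Neg}{Neg}
\DeclareMathOperator{\dl}{dl}

\title{Term-Resolution and Negation-Refutation Can Require Size $2^{n-o(n)}$ on Quantified 3-CNF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Term-resolution certifies the answers of search-based solvers on true
quantified Boolean formulas (QBFs). Janota showed that it needs size
$2^{n/2}$ on a formula with $n$ variables and binary clauses, and that this
formula becomes easy when its negation is refuted instead. This paper asks how
far the two results can be pushed. For binary clauses the exponent $n/2$ is
optimal. For ternary clauses and unbounded quantifier alternation we construct
true formulas with $n$ variables and $O(n)$ clauses whose term-resolution
proofs all have size $2^{n-o(n)}$, nearly that of exhaustive search. The
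Q-resolution and QU-resolution refutations of their negations, in Janota's
encoding, are just as large. The bound also holds for a family of false
quantified 3-CNFs. Thus dag-like Q-resolution obeys a strong exponential time
hypothesis already at width three. The main tool is a product theorem that
multiplies decision-list lower bounds along the quantifier prefix. The
separation cannot be pushed as far: for clauses of fixed width $k$, the largest
factor that negation saves is $2^{(1-\Theta(1/k))n}$.
\end{abstract}

\section{Introduction}

Proof complexity explains what a family of solvers cannot do, whatever
heuristics it uses. An exponential lower bound rules out efficient solving, but
it leaves room for a large improvement over trying all assignments.
Propositional resolution always achieves such an improvement on short clauses:
an unsatisfiable $k$-CNF with $n$ variables has a refutation of size
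$2^{(1-\Omega(1/k))n}$~\cite{BT}. This paper asks whether the same is true of
{\em quantified Boolean formulas} (QBFs) with a matrix in conjunctive normal
form (QCNFs).

Search-based QBF solvers rest on {\em Q-resolution} for false
formulas~\cite{KKF} and on {\em term-resolution} for true ones~\cite{GNT}.
Janota~\cite{J} observed that if every model of the matrix has at least $j$
universal literals, then a term-resolution proof has at least $2^j$ leaves. For
\begin{equation}\label{eq:iff}
\forall x_1\exists y_1\dots\forall x_N\exists y_N.\
\bigwedge_{i=1}^N (x_i\leftrightarrow y_i)
\end{equation}
this gives $2^{n/2}$, where $n=2N$. As a remedy he proposed {\em
negation-refutation}, which refutes a CNF encoding of the negated formula. It
p-simulates term-resolution and proves~\eqref{eq:iff} in linear size.

As far as we know, no existing lower bound for these dag-like calculi comes
close to $2^n$ at width three. Counting leaves cannot do so, because
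$2^{(1-\Omega(1))n}$ leaves always suffice (Section~\ref{sec:size}). The cost
technique~\cite{BBH} counts the distinct responses in a universal block, and
there are at most $2^{n/2}$ of those. Strategy extraction turns refutations
into decision lists~\cite{BJ,BCJ}. For bounded alternation, multi-output
decision lists even characterize proof size up to propositional
reasoning~\cite{BBMP}. However, the functions that counting shows to need
nearly maximal lists have no short description. In propositional logic, Beck
and Impagliazzo~\cite{BI} obtain $2^{(1-\epsilon)n}$ for regular resolution and
$(3/2)^{(1-\epsilon)n}$ for general resolution, at a width that grows as
$\epsilon$ shrinks. Calabro, Impagliazzo and Paturi~\cite{CIP} show that
quantified 3-CNF has no algorithm with running time $2^{(1-\epsilon)n}$,
assuming the strong exponential time hypothesis.

The first result of this paper is an unconditional lower bound of
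\[
2^{\,n-O(n\log\log n/\log n)}
\]
for term-resolution on true QCNFs of width three, with $\Theta(n/\log n)$
quantifier blocks (Theorem~\ref{thm:term}). These formulas contain a small
truth table chosen by a counting argument. A variant that is constructible in
polynomial time still gives $2^{n-o(n)}$. Width three is the least possible,
since~\eqref{eq:iff} turns out to be a worst case for width two.

The construction changes~\eqref{eq:iff} in two ways. Each $x_i$ becomes a block
of variables, and $y_i$ must equal a hard function of that block. Further, all
checks are postponed to the end of the prefix, where they share a few
variables. We prove that the alternation then forces the costs of the blocks to
multiply (Theorem~\ref{thm:product}).

Next, the paper turns to the remedy. The same bound holds for
negation-refutation, even with resolution on universal variables, and for a
family of false QCNFs of width three. It persists if clauses are replaced by
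linear inequalities or by disjunctions of parities
(Theorem~\ref{thm:refute}). Finally, we show that at fixed width $k$ the largest
factor that negation saves is $2^{(1-\Theta(1/k))n}$
(Theorem~\ref{thm:gap} and Proposition~\ref{prop:gap}).

Consequently, a solver whose runs translate efficiently into term-resolution
needs exponential time on our formulas. If it derives its terms one at a time,
it needs time $2^{n-o(n)}$, regardless of how it branches, learns and restarts.

\section{Preliminaries}

A {\em clause} is a disjunction of literals and a {\em term} is a conjunction
of literals. Both are treated as sets and, unless stated otherwise, contain no
complementary literals. The {\em width} of a CNF is the size of its largest
clause. A {\em model} of a CNF is a term that shares a literal with every
clause, or equivalently, a term that implies the CNF. Partial assignments are
identified with terms, and $\phi[\rho]$ is the restriction of $\phi$ by $\rho$.

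A QCNF $P.\,\phi$ consists of a {\em prefix} $P$, which quantifies all variables
in a linear order, and a CNF {\em matrix} $\phi$. The words left and right
refer to this order. Logarithms are binary.

\subsection{Q-resolution and Negation}

A universal literal of a clause is {\em blocked} if the clause has an
existential variable to its right. {\em Q-resolution}~\cite{KKF} starts from
the clauses of the matrix and derives the empty clause by two rules. The first
is resolution on an existential variable, with a non-tautological resolvent.
The second is {\em $\forall$-reduction}, which deletes the universal literals
that are not blocked. {\em QU-resolution}~\cite{VG} also resolves on universal
variables.

We consider two further calculi. The lines of {\em cutting planes} are linear
inequalities, and the lines of {\em resolution over parities}~\cite{IS} are
disjunctions of linear equations modulo~2. Their rules are sound for Boolean
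assignments. To refute QBFs, they get a $\forall$-reduction rule that
substitutes constants for universal variables lying to the right of all
existential variables of a line (cf.~\cite{BCMS}).

The formula $\Neg(P.\,\phi)$ of~\cite{J} is built as follows. All quantifiers
of $P$ are inverted. For each $C\in\phi$, an existential {\em selector} $n_C$
is inserted directly after the last variable of $C$. The matrix consists of the
binary clauses $\bar l\lor n_C$ for $l\in C\in\phi$ and the long clause
$\bigvee_{C\in\phi}\bar n_C$. A {\em negation-refutation} of $\Phi$ is a
Q-resolution refutation of $\Neg(\Phi)$.

\subsection{Term-Resolution}

An existential literal of a term is {\em blocked} if the term has a universal
variable to its right. {\em Term-resolution}~\cite{GNT} starts from models of
the matrix, called {\em leaves}, and derives the empty term. It resolves on a
universal variable, provided that no other variable occurs in the two premises
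with opposite signs. Its {\em $\exists$-reduction} deletes the existential
literals that are not blocked. {\em Long-distance} term-resolution~\cite{BJ}
also permits opposite signs on existential variables to the right of the pivot.
Both literals then stay in the resolvent.

In upper bounds, we call a term {\em derived} once some subterm of it has been
derived. Each of the following then takes at most one step.
\begin{itemize}
\item[(R1)] From $T\land u$ and $T\land\bar u$, with $u$ universal, derive $T$.
\item[(R2)] From $T\land l$, with $l$ existential and not blocked, derive $T$.
\end{itemize}

\subsection{Proof Size}\label{sec:size}

Proofs are directed acyclic graphs, and their {\em size} is the number of
lines. Counting each reduced literal separately, as in~\cite{J}, changes sizes
by a factor polynomial in $n$. Throughout, $n$ is the number of variables of
the given formula, not including selectors.

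A true QCNF with $u$ universal variables has a term-resolution proof of size
$O(\min(2^n,n2^u))$. One starts from the plays of a winning strategy and
removes the variables from right to left by (R1) and (R2). We call this {\em
exhaustive search}.

Miltersen, Radhakrishnan and Wegener~\cite{MRW} show that, for some constant
$c>0$, every 3-CNF with $n$ variables is equivalent to a DNF with
$O(2^{(1-c)n})$ terms. Every play of a winning strategy contains one of these
terms, so they suffice as the leaves of a proof.

\section{A Weakness Beyond the Leaves}

This section proves a lower bound that counts reductions. We first state it for
games, so that it applies to proofs and refutations alike.

\subsection{A Product Theorem}

In a {\em game}, Prover and Opponent assign their variables in a fixed order,
and Prover wins if the resulting assignment lies in a given set $G$. When a
QCNF is being proved, Prover owns the existential variables and $G$ consists of
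the assignments that satisfy the matrix. When it is being refuted, Prover owns
the universal variables and $G$ consists of those that falsify the matrix.

For a set $A$ of total assignments, its {\em projection} $\exists v.A$ contains
the assignments that lie in $A$ or can be put into $A$ by flipping $v$. A set
is {\em simple} if it is the set of Boolean solutions of one linear inequality
or of a system of linear equations modulo~2. In particular, subcubes are
simple. Fixing or projecting a variable keeps a set simple.

The following definition makes propositional reasoning free, as in the oracle
model of~\cite{BHP}.

\begin{definition}
A {\em certificate} for a game is a sequence $A_1,A_2,\dots$ of simple sets of
total assignments that ends with the set of all assignments. Each $A_r$ is
obtained in one of two ways.
\begin{itemize}
\item {\em Inference:} $A_r\subseteq G\cup A_1\cup\dots\cup A_{r-1}$.
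\item {\em Reduction of $v$:} $A_r=\exists v.A_s$, where $s<r$, Prover owns
$v$, and $A_s$ depends on no variable to the right of $v$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cert}
A term-resolution proof of size $S$ gives a certificate that reduces each
variable at most $S$ times. So does a refutation of size $S$ in QU-resolution,
or in cutting planes or resolution over parities with $\forall$-reduction.
\end{lemma}
\begin{proof}
Replace a term by the set of assignments satisfying it, and a line of a
refutation by the set of assignments falsifying it. These sets are simple.
Leaves, axioms and propositional steps become inferences.

For a reduction step, take the variables of the premise that lie to the right
of all its Opponent variables, and project them one by one from right to left.
The resulting set contains the set of the conclusion, which therefore follows
by an inference. \qed
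\end{proof}

Fix a function $g\colon\{0,1\}^b\to\{0,1\}$. A {\em decision list} for $g$
(cf.~\cite{R}) is a sequence $(P_1,c_1),\dots,(P_L,c_L)$ of simple sets
$P_j\subseteq\{0,1\}^b$ and bits $c_j$. Every input $a$ must lie in some $P_j$,
and $g(a)=c_j$ must hold for the first such $j$. Let $\dl(g)$ be the least
length of such a list.

\begin{definition}
A game {\em enforces $N$ copies of $g$} if the following hold.
\begin{enumerate}
\item Its variables begin with $X_1,y_1,\dots,X_N,y_N$, where each $X_i$ is a
block of $b$ Opponent variables and each $y_i$ is a Prover variable. We call
these variables {\em outer} and all later ones {\em inner}.
\item Opponent can win from every outer assignment in which $y_i\ne g(X_i)$ for
some~$i$.
\end{enumerate}
\end{definition}

Fix such a game and a certificate for it. Let $x=(x_1,\dots,x_i)$, where
$1\le i\le N$ and $x_j\in\{0,1\}^b$. Write $\hat x$ for the partial assignment
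that sets $X_j=x_j$ and $y_j=g(x_j)$ for all $j\le i$. Write $\check x$ for
$\hat x$ with the last bit $y_i$ flipped.

Let $\tau(x)$ be the least $r$ such that $A_r$ is obtained by reducing one of
$y_1,\dots,y_i$ and contains all extensions of $\hat x$. If there is no such
$r$, let $\tau(x)=\infty$. By definition,
\begin{equation}\label{eq:mono}
\tau(x_1)\ge\tau(x_1,x_2)\ge\dots\ge\tau(x_1,\dots,x_N).
\end{equation}

First we observe that a set can tolerate a wrong answer only if the position
before that answer has already been dealt with.

\begin{lemma}\label{lem:wrong}
If $A_s$ depends on no inner variable and contains an extension of $\check x$,
then $\tau(x)\le s$. In particular, $\tau(x)$ is always finite.
\end{lemma}
\begin{proof}
Let $i$ be the length of $x$. For each outer assignment extending $\check x$,
fix a winning strategy of Opponent for the rest of the game. Call a total
assignment {\em bad} if it extends $\check x$ and its inner part follows the
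strategy fixed for its outer part. No bad assignment lies in $G$. The set $A_s$
contains a bad assignment, because it depends on no inner variable.

Let $A_r$ be the first set that contains a bad assignment $\alpha$, so
$r\le s$. This set is not obtained by inference. Hence $A_r=\exists v.A_q$ with
$q<r$, and $A_q$ contains some $\alpha'$ that differs from $\alpha$ at most
on~$v$.

Suppose that $v$ lies to the right of $y_i$. Since Prover owns $v$, the part of
$\alpha'$ up to and including $v$ can be continued to a bad assignment. That
assignment lies in $A_q$, which depends on nothing to the right of $v$. This
contradicts the choice of $r$.

So $v$ is one of $y_1,\dots,y_i$. Then $A_r$ depends only on variables to the
left of $y_i$, where $\alpha$ agrees with $\hat x$. Thus $A_r$ contains all
extensions of $\hat x$, and $\tau(x)\le r$. Finiteness follows by taking the
last set of the certificate as $A_s$. \qed
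\end{proof}

\begin{lemma}\label{lem:last}
Let $x=(x_1,\dots,x_N)$. Then $A_{\tau(x)}$ is obtained by reducing $y_N$ in a
set that contains all extensions of $\hat x$.
\end{lemma}
\begin{proof}
Let $A_{\tau(x)}=\exists y_j.A_s$ with $s<\tau(x)$. For some bit $c$, the set
$A_s$ contains every assignment that agrees with $\hat x$ to the left of $y_j$
and has $y_j=c$.

If $c\ne g(x_j)$, then Lemma~\ref{lem:wrong} gives
$\tau(x_1,\dots,x_j)\le s<\tau(x)$, contrary to~\eqref{eq:mono}. So $c=g(x_j)$,
and $A_s$ contains all extensions of $\hat x$. If $j<N$, then $A_s$ also
contains the extensions of $\check x$. Lemma~\ref{lem:wrong} then gives
$\tau(x)\le s$, again a contradiction. \qed
\end{proof}

Once the earlier blocks are fixed, $\tau$ ranks the values of the next block.
The following lemma provides a hard distribution for any such ranking. Let $h$
map $\{0,1\}^b$ to the positive integers. Call a set $M$ {\em $h$-admissible}
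if $g$ is constant on $M$ and
\[
M=\{a\in P \mid h(a)>t\}
\]
for a simple set $P\subseteq\{0,1\}^b$ and an integer $t\ge0$.

\begin{lemma}\label{lem:dist}
For every $h$ there is a probability distribution $\mu_h$ on $\{0,1\}^b$ such
that $\mu_h(M)\le(b+1)/\dl(g)$ for all $h$-admissible sets $M$.
\end{lemma}
\begin{proof}
We claim that a cover of $\{0,1\}^b$ by nonempty admissible sets has at least
$\dl(g)$ members. Sort the members by increasing $t$. List their sets $P$ in
this order, each with the value of $g$ on that member. An input $a$ lies in
some member, whose threshold $t'$ is below $h(a)$. The first listed set that
contains $a$ has a threshold $t\le t'<h(a)$. So $a$ belongs to the
corresponding member and receives the right value. The list therefore computes
$g$, which proves the claim.

We now use the standard analysis of greedy covering~\cite{Lo,Ch}. Repeatedly
pick an admissible set with the most uncovered points. This covers the cube,
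since singletons are admissible. If a pick covers $j$ new points, give each of
them weight $1/j$. The total weight equals the number of picks, so it is at
least $\dl(g)$.

Take an admissible set $M$ and list its points in reverse order of being
covered. Just before the $j$th point was covered, $M$ had at least $j$
uncovered points. So that point has weight at most $1/j$. The weight of $M$ is
therefore at most $\sum_{j\le2^b}1/j\le b+1$. Dividing by the total weight
gives $\mu_h$. \qed
\end{proof}

\begin{theorem}\label{thm:product}
If a game enforces $N$ copies of $g\colon\{0,1\}^b\to\{0,1\}$, then every
certificate for it reduces $y_N$ at least
\[
\left(\frac{\dl(g)}{2(b+1)}\right)^{N}
\]
times.
\end{theorem}
\begin{proof}
Choose $x=(x_1,\dots,x_N)$ at random, block by block. Given
$x_1,\dots,x_{i-1}$, put $h_i(a)=\tau(x_1,\dots,x_{i-1},a)$ and draw $x_i$ from
$\mu_{h_i}$. By Lemma~\ref{lem:last}, $\tau(x)$ is always the index of a
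reduction of $y_N$. Fix one such reduction, $A_r=\exists y_N.A_s$. It suffices
to show that
\begin{equation}\label{eq:prob}
\Pr[\tau(x)=r]\le\bigl(2(b+1)/\dl(g)\bigr)^N .
\end{equation}

Fix $i$ and $x_1,\dots,x_{i-1}$. For a bit $c$, let $P_{i,c}$ be the set of
those $a\in\{0,1\}^b$ for which $A_s$ contains an assignment beginning with
\[
x_1,\ g(x_1),\ \dots,\ x_{i-1},\ g(x_{i-1}),\ a,\ c .
\]
This set arises from $A_s$ by fixing and projecting variables, so it is simple.
Put
\[
M_{i,c}=\{a\in P_{i,c}\mid h_i(a)>s\}.
\]
The set $A_s$ depends on no inner variable. So if $a\in P_{i,c}$ and
$g(a)\ne c$, Lemma~\ref{lem:wrong} gives $h_i(a)\le s$. Hence $g$ equals $c$ on
$M_{i,c}$, and $M_{i,c}$ is $h_i$-admissible. It does not depend on
$x_i,\dots,x_N$, so Lemma~\ref{lem:dist} gives
\begin{equation}\label{eq:step}
\Pr[\,x_i\in M_{i,0}\cup M_{i,1}\mid x_1,\dots,x_{i-1}\,]\le 2(b+1)/\dl(g).
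\end{equation}

Now suppose that $\tau(x)=r$. By Lemma~\ref{lem:last}, $A_s$ contains the
extensions of $\hat x$, so $x_i\in P_{i,g(x_i)}$ for every $i$.
By~\eqref{eq:mono}, $h_i(x_i)\ge\tau(x)=r>s$. Thus
$x_i\in M_{i,0}\cup M_{i,1}$ for every $i$. Multiplying the
bounds~\eqref{eq:step} gives~\eqref{eq:prob}. \qed
\end{proof}

\subsection{The Hard Formulas}

Theorem~\ref{thm:product} lets us work with a function on very few bits, and
such a function can be obtained by counting. The cube $\{0,1\}^b$ has
$2^{O(b^2)}$ halfspaces~\cite{Mu} and $2^{O(b^2)}$ affine subspaces. So there
are $2^{O(Lb^2)}$ decision lists of length at most $L$, whereas there are
$2^{2^b}$ functions. We fix a function $g$ with
\begin{equation}\label{eq:hard}
\dl(g)=\Omega(2^b/b^2).
\end{equation}

It remains to enforce $N$ copies of $g$ with ternary clauses and few extra
variables. We let Opponent name one block, which is then checked by a shared
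circuit. The reduction in~\cite{CIP} has a similar aim, in that it reaches
width three with $o(n)$ new variables.

Let $N$ be a power of two and let $2\le b\le\log N$. Write
$X_i=(x_{i,1},\dots,x_{i,b})$. Let $Z$ be a block of $\log N$ variables, read as
a number in $\{1,\dots,N\}$. The block $W$ consists of variables
$w_0,\dots,w_b$ and $y'_1,\dots,y'_N$, together with the gates of two circuits
of fan-in two.
\begin{itemize}
\item The first circuit has $O(N)$ gates and outputs $d_1,\dots,d_N$, where
$d_i=1$ iff $Z=i$.
\item The second has $O(2^b)$ gates and an output $o$, where $o=1$ iff
$w_0=g(w_1,\dots,w_b)$.
\end{itemize}
Let $\chi$ consist of the clauses defining these gates and two clauses for each
of the constraints
\[
d_i\to(w_j\leftrightarrow x_{i,j}),\qquad
d_i\to(w_0\leftrightarrow y_i),\qquad
y'_i\leftrightarrow y_i
\qquad(1\le i\le N,\ 1\le j\le b).
\]
The variables $y'_i$ are needed only for long-distance resolution. Define
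\begin{align*}
\Phi_{N,b}&=\forall X_1\exists y_1\dots\forall X_N\exists y_N\,
\forall Z\,\exists W.\ \chi\land o,\\
\Psi_{N,b}&=\exists X_1\forall y_1\dots\exists X_N\forall y_N\,
\exists Z\,\exists W.\ \chi\land\bar o .
\end{align*}
Both formulas have width three, $n=Nb+O(N)$ variables and $O(n)$ clauses.

Each assignment to the variables outside $W$ has exactly one extension that
satisfies $\chi$. In that extension, $o=1$ iff $y_i=g(X_i)$ for the index $i$
named by $Z$. So the strategy $y_i=g(X_i)$ shows that $\Phi_{N,b}$ is true and
that $\Psi_{N,b}$ is false.

The matrix of $\Phi_{N,b}$ has models whose only universal variables are $Z$
and one block $X_i$. The counting argument of~\cite{J} therefore yields no more
than $N^2$ here.

\begin{theorem}\label{thm:term}
Every term-resolution proof of $\Phi_{N,b}$, even a long-distance one, has size
at least $2^{n-O(n\log b/b)}$. For $b=\log N$ this is
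$2^{n-O(n\log\log n/\log n)}$.
\end{theorem}
\begin{proof}
If $y_i\ne g(X_i)$, Opponent wins by playing $Z=i$. So the game of proving
$\Phi_{N,b}$ enforces $N$ copies of $g$. By Lemma~\ref{lem:cert},
Theorem~\ref{thm:product} and~\eqref{eq:hard}, a term-resolution proof has size
at least
\[
\bigl(\Omega(2^b/b^3)\bigr)^N=2^{Nb-O(N\log b)}=2^{n-O(n\log b/b)} .
\]

For long-distance proofs we adapt an argument used for the parity formulas
of~\cite{BCJ}. Discard all lines from which the empty term is not derived.
Because of $y'_i\leftrightarrow y_i$, every leaf has a literal on $y_i$. By
induction, so does every term with a universal variable to the right of $y_i$.

Call a term {\em stuck} if, for some $i$, it contains $y_i$, $\bar y_i$ and a
universal variable to the right of $y_i$. Such a term cannot be resolved on a
variable to the right of $y_i$, since the other premise would have a literal on
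$y_i$. Nor can $y_i$ be reduced in it. So every term derived from a stuck term
is stuck, and the proof contains no stuck term.

Now replace each term by its $\exists$-reduction. This removes all variables
of~$W$. Suppose that the reduced premises of a resolution step have opposite
literals on $y_i$. Then the pivot is to the left of $y_i$, and $y_i$ is blocked
in both premises. The original resolvent would be stuck, which is impossible.
Hence ordinary resolution and reduction derive all the reduced terms, with at
most twice as many lines. \qed
\end{proof}

For $b=\lfloor\log\log N\rfloor$ there are at most $N$ functions on $b$ bits,
and fewer than $N$ lists are involved in the counting argument. The simple sets
can be recognized by linear programming and Gaussian elimination. So a function
satisfying~\eqref{eq:hard} can be found in time polynomial in $N$. This gives a
polynomial-time constructible family with lower bound $2^{n-o(n)}$.

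\subsection{Limits of the Lower Bound}

Exhaustive search shows that the leading term of the exponent in
Theorem~\ref{thm:term} is optimal. We now show that the width cannot be
lowered, and that some loss in the exponent is unavoidable.

\begin{proposition}\label{prop:two}
Every true QCNF of width at most two has a tree-like term-resolution proof with
at most $2^{n/2}$ leaves.
\end{proposition}
\begin{proof}
If $l$ is an existential literal, then adding $l$ to all leaves of a proof of
$\Phi[l]$ gives a proof of $\Phi$. Indeed, $l$ blocks nothing, $\bar l$ never
occurs, and $l$ can be reduced at the end.

We use induction on $n$, the cases $n\le1$ being trivial. Let $v$ be the
leftmost variable. If $v$ is existential, assign it so that the formula stays
true. If $v$ is universal and one of its literals $l$ does not occur in the
matrix, then a proof of $\Phi[l]$ is already a proof of $\Phi$.

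Otherwise each of $\Phi[v]$ and $\Phi[\bar v]$ has a clause with at most one
literal. Both formulas are true, so that clause consists of one existential
literal, and setting it leaves a true formula with $n-2$ variables. Hence both
formulas have proofs with at most $2^{(n-2)/2}$ leaves. Add $v$ and $\bar v$,
respectively, to their leaves. Since $v$ blocks nothing, this derives the terms
$v$ and $\bar v$, and (R1) completes the proof. \qed
\end{proof}

\begin{proposition}\label{prop:three}
Every true QCNF of width three has a term-resolution proof of size
$2^{n-\Omega(\sqrt n)}$.
\end{proposition}
\begin{proof}
Call the last $s$ variables {\em late} and the others {\em early}. For a clause
$E$ of at most two late literals, let $\phi_E$ be the conjunction of the early
parts of those clauses whose late part is $E$. An assignment $\alpha$ to the
early variables leaves a QCNF that depends only on the set
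$I=\{E\mid\alpha\text{ satisfies }\phi_E\}$. There are $2^{O(s^2)}$ such sets.

For each $I$ that leaves a true formula, write $\bigwedge_{E\in I}\phi_E$ as a
DNF with $O(2^{(1-c)n})$ terms. Any term $T$ of this DNF, together with a model
of the remaining matrix, is a model of the original matrix. So exhaustive
search over the late variables derives $T$ in $O(2^s)$ steps.

Every $\alpha$ that leaves a true formula contains one of these terms.
Exhaustive search over the early variables thus finishes the proof. The total
size is $2^{(1-c)n+O(s^2)}+O(2^{n-s})$. Take
$s=\lfloor\epsilon\sqrt n\rfloor$ for a small constant $\epsilon>0$. \qed
\end{proof}

\section{The Remedy Revisited---Negation}

This section asks what negation can achieve. We first show that it does not
improve the worst case at width three by more than $o(n)$ in the exponent. We
then bound what it can save on any single formula.

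\subsection{Refutations Need Nearly Exhaustive Search}

The short negation-refutation of~\eqref{eq:iff} works because the selectors of
each pair $x_i,y_i$ precede the next pair. In $\Phi_{N,b}$ every clause
contains a variable of $W$, so all selectors are inner variables.

\begin{theorem}\label{thm:refute}
Let $n$ be the number of variables of $\Phi_{N,b}$, and hence of $\Psi_{N,b}$.
Every refutation of $\Neg(\Phi_{N,b})$ or of $\Psi_{N,b}$ has size at least
$2^{n-O(n\log b/b)}$ in each of the following calculi: Q-resolution,
QU-resolution, cutting planes with $\forall$-reduction, and resolution over
parities with $\forall$-reduction.
\end{theorem}
\begin{proof}
Both prefixes begin with $\exists X_1\forall y_1\dots\exists X_N\forall y_N$,
and Opponent now owns the existential variables. Suppose that
$y_i\ne g(X_i)$. Opponent plays $Z=i$.

In $\Psi_{N,b}$, Opponent then assigns $W$ so as to satisfy $\chi$, which makes
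$o$ false. In $\Neg(\Phi_{N,b})$, Opponent gives each selector $n_C$ the truth
value of $C$. This satisfies the binary clauses. It also satisfies the long
clause, because no assignment to $W$ satisfies $\chi\land o$.

So both games enforce $N$ copies of $g$. The bound follows from
Lemma~\ref{lem:cert}, Theorem~\ref{thm:product} and~\eqref{eq:hard}, as in
Theorem~\ref{thm:term}. \qed
\end{proof}

The same proof applies if the selectors are defined by full equivalences. It
also applies to any CNF encoding of the negated matrix whose new variables are
existential and quantified last.

\subsection{The Largest Separation at Bounded Width}

The separation in~\cite{J} grows with the width in a straightforward way.

\begin{proposition}\label{prop:gap}
For each fixed $k\ge2$ there are true QCNFs of width $k$ that have
negation-refutations of size $O(n)$ and need term-resolution proofs of size
$2^{(1-1/k)n}$.
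\end{proposition}
\begin{proof}
In~\eqref{eq:iff}, replace $x_i$ by a block $X_i$ of $k-1$ variables. Use
$2^{k-1}$ clauses to say that $y_i$ is the parity of $X_i$. Every model
contains all $(1-1/k)n$ universal variables, so the lower bound follows
from~\cite[Theorem~1]{J}.

For the refutation, start with the long clause and treat the blocks from right
to left. For each assignment to $X_i$, set $y_i$ correctly and resolve away
each selector of block $i$, using a true literal of its clause. Then reduce
$y_i$. Resolving the results on $X_i$ leaves only the selectors of earlier
blocks. Each block takes $O(4^k)$ steps. \qed
\end{proof}

In view of Theorem~\ref{thm:term}, one might hope for a separation of
$2^{n-o(n)}$ at width three. We rule this out using H{\aa}stad's switching
lemma~\cite{H}, in its decision-tree form~\cite{OD}. It concerns a CNF of width
$k$ in which each variable independently stays free with probability $p$ and is
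otherwise set uniformly at random. The lemma states that the restricted
function needs decision-tree depth at least $j$ with probability at most
$(5pk)^j$.

\begin{theorem}\label{thm:gap}
Let $\Phi$ be a true QCNF of width $k\ge2$ with $n$ variables. If $\Neg(\Phi)$
has a QU-resolution refutation of size $S$, then $\Phi$ has a term-resolution
proof of size $O\bigl(nS\,2^{n-n/(160k)}\bigr)$.
\end{theorem}
\begin{proof}
Let $\phi$ be the matrix of $\Phi$. The words universal and existential refer
to $\Phi$. We may assume that at least $n/2$ variables are universal, since
otherwise exhaustive search suffices.

Split the reductions of the refutation so that each removes only the rightmost
literal. This gives clauses $D_1,\dots,D_{S'}$ with $S'=O(nS)$. Let $\phi_t$ say
that $D_t$ is false when every selector $n_C$ has the value of $C$. This is a
CNF of width at most $k$: a literal $\bar n_C$ contributes the clause $C$, and
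all other literals contribute unit clauses. It has the following properties.
\begin{itemize}
\item For a binary axiom, $\phi_t$ is unsatisfiable. For the long axiom,
$\phi_t=\phi$.
\item If $D_t$ is a resolvent of $D_r$ and $D_s$, then $\phi_t$ implies
$\phi_r\lor\phi_s$.
\item If $D_t$ is a reduction of $D_s$, then $\phi_s=\phi_t\land l$ for an
existential literal $l$ to the right of all variables of $\phi_t$. This holds
because each selector follows the variables of its clause.
\end{itemize}

Let $F$ be a set of universal variables, to be chosen later, and let $\rho$
range over the assignments to all variables outside $F$. For each Boolean
function on $F$, fix a decision tree of minimum depth that queries only
variables on which the function depends. Let $\Delta_t(\rho)$ be the tree of
$\phi_t[\rho]$, and let $\delta_t(\rho)$ be its depth. Let $\rho_t$ be the part
of $\rho$ up to and including the last variable of $\phi_t$; it is empty if
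$\phi_t$ has no variables. The tree $\Delta_t(\rho)$ depends only on $\rho_t$.

By induction on $t$, we derive $\rho_t\land\beta$ for every $\rho$ and every
accepting path $\beta$ of $\Delta_t(\rho)$. For the empty clause this is the
empty term. A binary axiom has no accepting paths. For the long axiom,
$\rho_t\land\beta$ implies $\phi$ and so is a leaf.

In the two remaining cases we first derive $\rho\land\beta$ for all $\rho$ and
$\beta$. For a resolvent, extend $\beta$ by running $\Delta_r(\rho)$ and then
$\Delta_s(\rho)$. Each resulting path $\gamma$ contains an accepting path of
one of these trees, so $\rho\land\gamma$ is already derived. Then (R1) yields
$\rho\land\beta$ in at most $2^{\delta_r(\rho)+\delta_s(\rho)}$ steps. For a
reduction, $\Delta_s(\rho)=\Delta_t(\rho)$ whenever $\rho$ satisfies $l$. For
these $\rho$, the term $\rho_s\land\beta$ is derived, and (R2) removes $l$ from
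it. This derives $\rho\land\beta$ whichever value $\rho$ gives to $l$.

Now fix $\rho_t$ and $\beta$, and remove the other variables of $\rho$ from
right to left by (R1) and (R2). They lie to the right of all variables of
$\beta$, so $\beta$ blocks none of them. This takes $O(1)$ steps per pair
$(\rho,\beta)$ and completes the induction.

A resolvent thus costs $O(\sum_\rho2^{\delta_t+\delta_r+\delta_s})$ steps,
which is
\[
O\Bigl(2^{n-|F|}\;\mathbb E_\rho\bigl[8^{\delta_t}+8^{\delta_r}+8^{\delta_s}\bigr]\Bigr).
\]
Other lines obey the same bound with the missing premises omitted. Let $K(F)$
be the sum of these expectations over all lines, so that the proof has size
$O(2^{n-|F|}K(F))$.

Put each universal variable into $F$ independently with probability
$p=1/(80k)$. Applying the switching lemma for each setting of the existential
variables gives
\[
\mathbb E_{F,\rho}\bigl[8^{\delta_t}\bigr]\le\sum_{j\ge0}8^j(5pk)^j=2 .
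\]
So $\mathbb E_F[K(F)]\le6S'$. A binomial variable is at least the floor of its
mean with probability at least $1/2$. Hence some $F$ satisfies both
$|F|\ge n/(160k)-1$ and $K(F)\le12S'$. This $F$ gives the claimed size. \qed
\end{proof}

\section{Summary and Future Work}

This paper measures term-resolution and negation-refutation against exhaustive
search. At width two, the worst case of term-resolution is the $2^{n/2}$ found
by Janota. At width three, with unbounded alternation, the worst case of both
calculi is $2^{n-o(n)}$. The reason is not the size of the models. A proof may
discard a wrong answer only by using a line that precedes that answer in the
prefix, and this makes the costs of the blocks multiply.

The separation between the two calculi behaves differently. At fixed width $k$
and up to polynomial factors, the largest saving from negation lies between
$2^{(1-1/k)n}$ and $2^{(1-1/(160k))n}$. In particular, every family of bounded
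width that needs size $2^{n-o(n)}$ in term-resolution also needs exponential
negation-refutations.

Several questions remain. At width three, the loss in the worst-case exponent
is between $\Omega(\sqrt n)$ and $O(n\log\log n/\log n)$, and we do not know
its order. Our formulas have many quantifier blocks, and the method gives no
comparable bound for a constant number of them. Finally,
Theorem~\ref{thm:term} covers long-distance term-resolution, but
Theorem~\ref{thm:refute} does not cover long-distance refutations or
expansion-based calculi.

\end{document}
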